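# A Short Proof of the Corrected Suboptimality Bounds for Offline Clustering of Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling pairwise comparisons across similar users lowers noise but introduces bias. Liu, Ghaffari, Wang, Liu, Hajiesmaili and Joe-Wong quantify this tradeoff for their algorithm Off-C²PL and for its extension with active data. We give a short, self-contained analysis of both algorithms, based on one deterministic convexity lemma. It also removes a factor $\sqrt d$ from the bias term.

Their main theorem cannot be proved exactly as printed, because it is false: the algorithm selects users with the same labels that it then pools. Our bound holds for the unchanged algorithm and contains one additional quantity $k$, the cost of this selection. When the selected users have the form asserted in the original analysis, $k=0$ and the printed rate follows. We give a counterexample for each correction that we make.

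## 1 Introduction

Recommendation and language-model alignment often rely on a fixed log of comparisons made by many people. One person's log is usually too small to learn from, and other people's logs reflect other tastes. Liu et al. [1] propose to pool the users whose individual estimates are close. For a test user, their main theorem [1, Theorem 1] states that

$$
\mathrm{SubOpt}\le \tilde O\!\left(\frac{\sqrt d\,\big(1+\hat\gamma\sqrt{N_{\mathcal W}}\big)}{\sqrt{\lambda_{\min}(\tilde M)}}\right). \tag{P}
$$

Here $d$ is the dimension, $\hat\gamma$ is the clustering threshold, $\tilde M$ is the pooled Gramian, and $N_{\mathcal W}$ counts pooled samples from users with different preferences. The theorem also has a policy-dependent form, and [1, Theorem 2] extends (P) to active data.

A proof faces two challenges.

1. *The pool depends on the noise.* The proof in [1] applies to the selected pool a concentration inequality that is valid for a pool fixed in advance.
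2. *The estimator is unconstrained.* The proof in [1] uses a lower bound on the slope of the sigmoid that is justified only in the unit ball, which the estimator can leave.

We therefore ask: *(1) What is the correct form of (P)? (2) How little is needed to prove it?*

**Table 1. Summary of results, up to constants and logarithms.**

| | Printed in [1] | Proved here |
|---|---|---|
| Pure offline | $\dfrac{\sqrt d+\hat\gamma\sqrt{dN_{\mathcal W}}}{\sqrt{\lambda_{\min}(\tilde M)}}$ | $\dfrac{\sqrt{d+k}+\hat\gamma\sqrt{N_{\mathcal W}}}{\sqrt{\lambda_{\min}(\tilde M)}}$ (Theorem 1) |
| With $N$ active samples | $\dfrac{\sqrt d+\hat\gamma\sqrt{dN_{\mathcal W}}}{\sqrt{\lambda_{\min}(\tilde M^N)+N/d}}$ | $\dfrac{\sqrt{d+k}+\hat\gamma\sqrt{N_{\mathcal W}}}{\sqrt{\lambda_{\min}(\tilde M^N)+N/d}}$ (Theorem 2) |

The integer $k$ is given in Definition 1, and [1, Lemma 2] asserts that it is zero. The second row holds for the last estimate, and for the averaged estimate when the iterates stay bounded.

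Our contributions are as follows.

**(i) Pure offline model.** The original proof derives separate confidence ellipsoids for the individual and pooled estimates, and needs a two-sided description of the neighbor sets. We use one lemma for both estimates and need no such description. The bias takes one Cauchy–Schwarz step, and pessimism takes one triangle inequality. The whole proof is in Appendices A.1–A.4.

**(ii) Active-data augmented model.** The same lemma gives the active bound, and shows that averaging the estimates is unnecessary.

**(iii) Counterexamples.** One-dimensional examples refute the printed statements and show that our corrections cannot be omitted.

Section 2 reviews related works and Section 3 gives the setting. Sections 4 and 5 treat the two models, Section 6 gives the counterexamples, and Section 7 concludes.

## 2 Related Works

**Preference Learning from Pairwise Feedback.** Zhu, Jordan and Jiao [3] analyze pessimism for one user by combining convexity with concentration of the score, for a norm-constrained estimator. We follow that outline. Das et al. [4] study active queries with an averaged estimator.

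**Heterogeneous Preference Learning.** Clustering of bandits goes back to [5], and its offline linear version is studied in [6]. The model, the algorithms and the split of the score into noise and bias all come from [1], which contains the only earlier proof known to us. Our comments concern that arXiv version; we have not seen the full text of the later version [2]. Sample splitting is a familiar way to separate clustering from estimation; see, for example, [7].

**Proof Techniques.** The individual tools are known.

- Lemma 1 is the fixed-design case of the method of mixtures [8].
- Shrinking an estimator toward the truth to stay in a region of good curvature is standard convex localization; see [9, 10] for logistic regression.
- Our bias estimate is the projection bound used for misspecified linear models [11].
- The weighted union bound is the usual one from model selection.
- Monotonicity of the largest uncertainty is used in [12], and for logistic bandits in [13].

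We prove the versions that we need. The only results we quote are textbook facts such as Hoeffding's lemma.

## 3 Setting

**Notations.** Write $\|\cdot\|$ for the Euclidean norm, $\Theta$ for the unit ball of $\mathbb R^d$, and $\|x\|_M^2=x^\top Mx$. Let $\sigma(t)=1/(1+e^{-t})$ and $\kappa=\sigma'(2)=1/(2+e^2+e^{-2})$. The symbol $\tilde O$ hides absolute constants and logarithmic factors.

### 3.1 Problem Formulation

There are $U$ users, and user $v$ has a preference vector $\theta_v\in\Theta$. Users with equal vectors form a cluster. Distinct vectors are at distance at least $\gamma$. A context $x$ and an action $a$ have a feature $\phi(x,a)$ of norm at most $1$. Hence every element of
$$\mathcal Z=\{\phi(x,a)-\phi(x,a')\}$$
has norm at most $2$.

User $v$ has $N_v$ offline samples $(z_i,y_i)\in\mathcal Z\times\{0,1\}$. We condition on the offline features. The labels are then independent, and a sample of user $v$ has $\mathbb Ey_i=\sigma(\theta_v^\top z_i)$. Fix a test user $u$. Other users who have no samples play no role, and we leave them out of all sets below.

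For a policy $\pi$, let $\mu(\pi)=\mathbb E_x\phi(x,\pi(x))$. If $\pi^*$ is optimal for $u$, then
$$\mathrm{SubOpt}(\pi)=\theta_u^\top\big(\mu(\pi^*)-\mu(\pi)\big)\le2 .$$

### 3.2 Estimators and Parameters

Fix $\lambda>0$ and put $\rho=\lambda/\kappa$. The *Gramian* of a dataset is $M=\rho I+\sum_i z_iz_i^\top$. Its *estimate* is the minimizer of the regularized negative log-likelihood
$$L(\theta)=\sum_i\Big[\log\big(1+e^{\theta^\top z_i}\big)-y_i\theta^\top z_i\Big]+\frac\lambda2\|\theta\|^2 .$$
As in [1], the minimum is over $\mathbb R^d$. Our lemmas and theorems also hold, with the same proofs, if it is over $\Theta$.

For a set $S$ of users, $N_S$ and $M_S$ denote the size and Gramian of their combined data. Define
$$s(m)=\sqrt{d\log\Big(1+\frac{4m}{\rho d}\Big)+2\log\frac{2U}\delta},\qquad \beta(s)=\frac{2s}\kappa+\sqrt\rho .$$

Throughout, $\delta\in(0,1)$, $\hat\gamma\ge0$, $\alpha\ge1$ and $\lambda\le s(\min_vN_v)^2$. These are the conditions of [1, Theorem 1], without its further upper bound on $\delta$.

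## 4 Analysis of the Pure Offline Model

### 4.1 Algorithm Design: Off-C²PL

The algorithm of [1] has three steps.

**Cluster learning.** Compute each user's own estimate $\hat\theta_v$ and the radius $\mathrm{CI}_v=\beta(s(N_v))/\sqrt{\lambda_{\min}(M_v)}$. The pool $\mathcal V$ consists of $u$ and every $v$ with
$$\|\hat\theta_u-\hat\theta_v\|<\hat\gamma-\alpha(\mathrm{CI}_u+\mathrm{CI}_v). \tag{1}$$

**Data aggregation.** Let $\tilde\theta$ be the estimate from the data of $\mathcal V$. Put $\tilde M=M_{\mathcal V}$ and $\tilde\beta=\beta(s(N_{\mathcal V}))$. The condition on $\lambda$ gives $\tilde\beta=\tilde O(\sqrt d)$.

**Policy output.** For a reference vector $w\in\mathbb R^d$, let $c(\pi)=\|\mu(\pi)-w\|_{\tilde M^{-1}}$. Return a maximizer $\hat\pi$ of $\tilde\theta^\top(\mu(\pi)-w)-\tilde\beta\,c(\pi)$.

### 4.2 Theoretical Results for Off-C²PL

Proofs are in Appendix A. Split the pool into $\mathcal R=\{v\in\mathcal V:\theta_v=\theta_u\}$ and $\mathcal W=\mathcal V\setminus\mathcal R$.

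**Definition 1 (Selection Cost).** A *threshold set* is a set of the form
$$\{u\}\cup\{v:\theta_v=\theta_u,\ \lambda_{\min}(M_v)>t\},\qquad t\ge0 .$$
Let $h(S)$ be the least size of the symmetric difference between $S$ and a threshold set. Put
$$k=h(\mathcal R),\qquad B=\frac6\kappa\sqrt{\big(k+\hat\gamma^2N_{\mathcal W}\big)\log(3U^2)} .$$

Threshold sets do not depend on the labels. They are nested and nonempty, so there are at most $U$ of them. One of them is $\{u\}$.

The first lemma bounds the noise of a fixed dataset.

**Lemma 1 (Noise).** *Let $z_1,\dots,z_m\in\mathcal Z$ be fixed, with Gramian $M$. Let $y_i\in\{0,1\}$ be independent, and put $\xi=\sum_i(y_i-\mathbb Ey_i)z_i$. With probability at least $1-\eta$,*
$$4\|\xi\|_{M^{-1}}^2\le d\log\Big(1+\frac{4m}{\rho d}\Big)+2\log\frac1\eta .$$

The second lemma is deterministic, so it applies equally to individual, pooled and augmented data. Call $g=\sum_i(y_i-\sigma(\theta^\top z_i))z_i$ the *score* of a dataset at $\theta$.

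**Lemma 2 (From Score to Error).** *Consider a dataset with Gramian $M$, estimate $\hat\theta$, and score $g$ at some $\theta\in\Theta$. Let $s\ge\max\{2\|g\|_{M^{-1}},\sqrt\lambda\}$. Suppose that $\Delta=\tau(\hat\theta-\theta)$ with $\tau\in[0,1]$, and that $|z_i^\top\Delta|\le4$ for all $i$. Then $\|\Delta\|_M\le\beta(s)$. In particular,*
$$\min\{\|\hat\theta-\theta\|,2\}\le\beta(s)/\sqrt{\lambda_{\min}(M)}. \tag{2}$$

The truncation at $2$ is harmless, because neither the suboptimality nor the distance between two users can exceed $2$. It remains to bound the score of the selected pool.

**Lemma 3 (Pooled Score).** *Outside an event of probability at most $\delta-\delta/(4U)$, both of the following hold.*

*(a) Every $v\in\mathcal W$ satisfies $\|\theta_v-\theta_u\|<\hat\gamma$.*

*(b) The score $g$ of the pooled data at $\theta_u$ satisfies $2\|g\|_{\tilde M^{-1}}\le s(N_{\mathcal V})+\kappa B/2$.*

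**Theorem 1.** *With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le\frac{4(\tilde\beta+B)}{\sqrt{\lambda_{\min}(\tilde M)}}=\tilde O\!\left(\frac{\sqrt{d+k}+\hat\gamma\sqrt{N_{\mathcal W}}}{\sqrt{\lambda_{\min}(\tilde M)}}\right), \tag{3}$$
*and $\mathcal W=\emptyset$ if $\hat\gamma\le\gamma$. On the same event,*
$$\mathrm{SubOpt}(\hat\pi)\le(2\tilde\beta+B)\,c(\pi^*)+B\,c(\hat\pi), \tag{4}$$
*provided that $\|\tilde\theta-\theta_u\|\le2$. This proviso holds if $\tilde\theta\in\Theta$. It also holds whenever the explicit bound in (3) is at most the trivial bound $2$.*

**Remark 1 (Recovering the Printed Rate).** Bound (3) implies (P) whenever $k\le d(1+\hat\gamma^2N_{\mathcal W})$. Lemma 2 of [1], on which the original proof rests, asserts that $\mathcal R$ is a threshold set. Whenever that assertion holds, $k=0$, and (3) is (P) with a bias term smaller by $\sqrt d$. Since $k<|\mathcal R|$, bound (P) also holds whenever the cluster of $u$ has at most $d$ members. Example 1 shows that (P) fails in general.

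**Remark 2 (The Policy-Dependent Form).** Theorem 1 of [1] also claims the bound $\tilde O\big(\sqrt d(1+\hat\gamma\sqrt{N_{\mathcal W}})\,c(\pi)\big)$. Its statement has $\pi=\hat\pi$, while its proof ends with $\pi=\pi^*$. Example 2 refutes both readings, which is why (4) contains both policies. If $k=0$ and $\hat\gamma\le\gamma$, then $B=0$, and (4) is the intended bias-free bound $\tilde O(\sqrt d\,c(\pi^*))$.

## 5 Analysis of the Active-data Augmented Model

### 5.1 Algorithm Design: A²-Off-C²PL

The second algorithm of [1] starts from the pooled data, with $\tilde M^0=\tilde M$. In round $n=1,\dots,N$, it chooses $z\in\mathcal Z$ to maximize $\|z\|_{(\tilde M^{n-1})^{-1}}$ and obtains a fresh label from $u$. Let $\tilde M^n$ and $\tilde\theta^n$ be the Gramian and estimate after this sample is added.

With $\Lambda=\lambda_{\min}(\tilde M^N)$, the algorithm forms
$$\bar\theta=\frac{d\Lambda\,\tilde\theta^N+\sum_{n=1}^N\tilde\theta^n}{d\Lambda+N}.$$
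It returns the greedy policy $\pi_{\bar\theta}$, where $\pi_\theta(x)\in\arg\max_a\theta^\top\phi(x,a)$.

### 5.2 Theoretical Results for A²-Off-C²PL

For $N\ge1$, put
$$\mathring s=\sqrt{s(N)^2+2\log(2N)},\qquad R=\tilde\beta+B+\frac{2\mathring s}\kappa,\qquad \ell=\log_2\Big(2+\frac{4N}{\rho d}\Big).$$

**Theorem 2.** *With probability at least $1-\delta$, the bound*
$$\mathrm{SubOpt}(\pi_\theta)\le\frac{5R\sqrt\ell}{\sqrt{\Lambda+N/d}}=\tilde O\!\left(\frac{\sqrt{d+k}+\hat\gamma\sqrt{N_{\mathcal W}}}{\sqrt{\Lambda+N/d}}\right) \tag{5}$$
*holds for $\theta=\tilde\theta^N$. On the same event it holds for $\theta=\bar\theta$, provided that $\|\tilde\theta^n-\theta_u\|\le2$ for $1\le n\le N$. This proviso holds if the estimates lie in $\Theta$, or if $R<2\sqrt{\lambda_{\min}(\tilde M)}$.*

**Remark 3 (Comparison with the Printed Theorem).** The proof of [1, Theorem 2] treats the estimates as lying in $\Theta$. With that premise and $k=0$, Theorem 2 gives the printed rate with a smaller bias term. Example 3 shows that the proviso cannot be dropped for the range of $\lambda$ allowed in [1]. That example uses a small $\lambda$, and we make no claim about dropping the proviso when $\lambda$ is held constant.

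## 6 Counterexamples

All examples have $d=1$, $w=0$, one context, and actions $a_0,a_1$ with features $0,1$. Off-C²PL returns $a_1$ if $\tilde\theta>\tilde\beta/\sqrt{\tilde M}$, and returns $a_0$ if $\tilde\theta<\tilde\beta/\sqrt{\tilde M}$.

In Examples 1 and 2, every user has $n$ samples with $z=1$. We fix $\alpha\ge1$, take $\lambda=1$ and $\delta=1/(n+1)$, and let $n\to\infty$. All three examples meet every parameter condition of [1], including $\delta\le d\lambda/(4\kappa\min_vN_v+d\lambda)$.

**Example 1 (The selection cost is needed).** Take $U=n^3$ users, all with $\theta_v=n^{-1/2}$, so that $\mathcal W=\emptyset$. If $K_v$ of the labels of $v$ equal $1$, then
$$n\sigma(\hat\theta_v)+\hat\theta_v=K_v .$$
For $n\ge2$ the left side is $n$-Lipschitz, so different counts give estimates at least $1/n$ apart. All radii are equal. The choice $\hat\gamma=2\alpha\,\mathrm{CI}_u+1/n$ therefore gives
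$$\mathcal V=\{v:K_v=K_u\}.$$

There are $n+1$ possible counts, so at most $n(n+1)$ users have a count shared by at most $n$ users. By symmetry, $\mathbb P(|\mathcal V|\le n)\le(n+1)/n^2$. By the central limit theorem, $\mathbb P(K_u<n/2)\to\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal distribution function.

For large $n$, we thus have both $|\mathcal V|>n$ and $K_u<n/2$ with probability at least $0.3$. On this event most pooled labels are $0$. Hence $\tilde\theta<0$ and $\mathrm{SubOpt}(\hat\pi)=n^{-1/2}$. But $\tilde M>n^2$, so (P) claims $\tilde O(1/n)$.

Since $k<|\mathcal V|$ and $\tilde M>n|\mathcal V|$, our bound (3) is $\tilde O(n^{-1/2})$, which is tight here up to logarithms. One extra label cannot change the majority, so the example also refutes [1, Theorem 2] with $N=1$.

**Example 2 (Both policies are needed in (4)).** First take one user, with $\theta_u=n^{-1/2}$. Then $\tilde\theta=O(n^{-1/2})$ in probability, while $\tilde\beta/\sqrt{\tilde M}$ has order $\sqrt{\log n/n}$. With probability tending to $1$, the output is $a_0$. Then $c(\hat\pi)=0$, although $\mathrm{SubOpt}(\hat\pi)>0$.

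Next take two users, with $\theta_u=-1/2$, $\theta_v=1$ and $\hat\gamma=2$. They are pooled with probability tending to $1$. Since $\sigma(-1/2)+\sigma(1)>1$, the estimate $\tilde\theta$ converges in probability to a positive number, while $\tilde\beta/\sqrt{\tilde M}\to0$. So the output is $a_1$ with probability tending to $1$. Then $\mathrm{SubOpt}(\hat\pi)=1/2$, although $c(\pi^*)=0$.

**Example 3 (The provisos are needed).** Take one user, with $\theta_u=-1$, and let $N\to\infty$. Add a third action with feature $\varepsilon=N^{-2}$. There is one offline sample, with $z=\varepsilon$. Let $\lambda=\varepsilon^2$ and $\delta=\lambda/(1+\lambda)$.

Every active query compares $a_1$ with $a_0$, so we may take it to be $z=1$. With probability above $0.1$, the offline label and the first active label both equal $1$. Let $K_n\ge1$ count the ones among the first $n$ active labels. Then $\theta=\tilde\theta^n$ solves
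$$\varepsilon^2\theta+n\sigma(\theta)=K_n+\varepsilon\sigma(-\varepsilon\theta).$$
For $n=1$ this gives $\varepsilon\theta\ge\sigma(-\varepsilon\theta)$, so $\tilde\theta^1\ge1/(3\varepsilon)=N^2/3$. For any $n$, a negative solution has $n\sigma(\theta)\ge1$, so $\tilde\theta^n\ge-\log N$.

For large $N$ we have $\Lambda\le N+1$. The numerator of $\bar\theta$ is then at least $N^2/3-(2N+1)\log N>0$. So $\mathrm{SubOpt}(\pi_{\bar\theta})=1$, whereas [1, Theorem 2] claims $\tilde O(N^{-1/2})$.

Finally, give the same first two samples to Off-C²PL as offline data. Then $\tilde\theta\ge N^2/3$, $\tilde M\ge1$ and $\tilde\beta=O(\sqrt{\log N})$. The algorithm returns the wrong action $a_1$, although the right side of (4) is zero.

## 7 Conclusion

One convexity lemma reduces the analysis of both algorithms to a bound on the pooled score. That score consists of noise, heterogeneity bias and the cost of selecting the pool. The last term is missing from the printed theorems and cannot be removed in general. When it is small, the printed rate holds, and the bias term does not need the factor $\sqrt d$.

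## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 1

Hoeffding's lemma gives $\mathbb Ee^{t(y_i-\mathbb Ey_i)}\le e^{t^2/8}$ for all real $t$. By independence, for every $x\in\mathbb R^d$,
$$\mathbb E\exp\big(2x^\top\xi-\tfrac12\|x\|_M^2\big)\le\exp\big(-\tfrac\rho2\|x\|^2\big).$$
Integrate both sides over $x$, and then apply AM–GM to the eigenvalues of $M$:
$$\mathbb E\exp\big(2\|\xi\|_{M^{-1}}^2\big)\le\det(M/\rho)^{1/2}\le\Big(1+\frac{4m}{\rho d}\Big)^{d/2}.$$
Markov's inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

The function $\sigma'$ is even and decreases on $[0,\infty)$. For $|a|\le2$ and $|t|\le4$, it follows that
$$\big(\sigma(a+t)-\sigma(a)\big)t\ \ge\ t^2\int_0^1\sigma'(2+4q)\,dq=\frac{\sigma(6)-\sigma(2)}4\,t^2\ \ge\ \frac\kappa4t^2 .$$
The last step uses $\sigma(6)-\sigma(2)>0.11>\kappa$.

By convexity, $L$ is nonincreasing along the segment from $\theta$ to $\hat\theta$. Writing $r=\|\Delta\|$ and $X=\|\Delta\|_M$, we get
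$$
0\ \ge\ \nabla L(\theta+\Delta)^\top\Delta
\ \ge\ \frac\kappa4\sum_i(z_i^\top\Delta)^2-g^\top\Delta+\lambda(r^2-r)
\ \ge\ \frac\kappa4X^2-\frac s2X+\lambda\Big(\frac34r^2-r\Big).
$$
Since $\frac34r^2-r\ge-\frac13$, this gives $X(X-2s/\kappa)\le4\rho/3$.

If $X>\beta(s)$, the left side exceeds $\beta(s)\sqrt\rho$. This is at least $2\rho$ because $s\ge\sqrt\lambda$, a contradiction. Hence $X\le\beta(s)$.

For (2), choose $\tau$ so that $\|\Delta\|=\min\{\|\hat\theta-\theta\|,2\}$. ∎

### A.3 Proof of Lemma 3

*Noise.* Let $\xi_S$ be the noise vector of the data of a set $S$ of users, and put $\eta=\delta/(2U)$. Apply Lemma 1 to each user $v\ne u$ with failure probability $\eta$. Apply it also to each set $S$ with failure probability $\eta(3U^2)^{-h(S)}$. At most $U^{j+1}$ sets have $h(S)=j$, so the total failure probability is at most
$$\eta\Big(U-1+\sum_{j\ge0}\frac{U^{j+1}}{(3U^2)^j}\Big)\le\eta\Big(2U-\frac12\Big)=\delta-\frac\delta{4U}.$$
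Recall that $h(\{u\})=0$. Outside the failure event, for all $v$ and $S$,
$$2\|\xi_v\|_{M_v^{-1}}\le s(N_v),\qquad 2\|\xi_S\|_{M_S^{-1}}\le s(N_S)+\sqrt{2h(S)\log(3U^2)}. \tag{6}$$

*Part (a).* The claim is trivial if $\hat\gamma>2$. Otherwise (1) forces $\mathrm{CI}_u,\mathrm{CI}_v<2$. A user's own score at their true vector is their noise vector. So (2) and (6) give $\|\hat\theta_v-\theta_v\|\le\mathrm{CI}_v$, and likewise for $u$. The triangle inequality and (1) now give (a).

*Part (b).* Write $g=\xi_{\mathcal V}+\sum_ib_iz_i$, where $b_i=\mathbb Ey_i-\sigma(\theta_u^\top z_i)$. On samples from $\mathcal R$ we have $b_i=0$. On samples from $\mathcal W$ we have $|b_i|\le\hat\gamma/2$, by (a) and $\sigma'\le1/4$. Cauchy–Schwarz gives $\sum_ib_iz_i^\top x\le\|b\|\,\|x\|_{\tilde M}$ for all $x$. Therefore
$$2\Big\|\sum_ib_iz_i\Big\|_{\tilde M^{-1}}\le2\|b\|\le\hat\gamma\sqrt{N_{\mathcal W}}. \tag{7}$$

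By (1) and $s(N_v)\ge1$, each $v\in\mathcal W$ satisfies
$$\hat\gamma^2>\mathrm{CI}_v^2\ge\frac{\rho+4}{\rho+4N_v}\ge\frac1{N_v}.$$
Hence $h(\mathcal V)=k+|\mathcal W|\le k+\hat\gamma^2N_{\mathcal W}$. Add (7) to (6) with $S=\mathcal V$, and use $1+\sqrt2\le3$ and $\log(3U^2)\ge1$. This gives (b). ∎

### A.4 Proof of Theorem 1

Work on the event where Lemma 3 holds. Part (a) gives $\mathcal W=\emptyset$ when $\hat\gamma\le\gamma$. By part (b), Lemma 2 applies to the pooled data at $\theta_u$, with $\beta(s)=\tilde\beta+B$.

Suppose that $\|\tilde\theta-\theta_u\|>2$. By (2), the explicit bound in (3) is then at least $8$, so (3) holds trivially. This also proves the last sentence of the theorem.

Otherwise we may take $\tau=1$, which gives $\|\tilde\theta-\theta_u\|_{\tilde M}\le\tilde\beta+B$. Let $D=\mu(\pi^*)-\mu(\hat\pi)$. The definition of $\hat\pi$ gives $\tilde\theta^\top D\le\tilde\beta\,(c(\pi^*)-c(\hat\pi))$. Hence
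$$\mathrm{SubOpt}(\hat\pi)=\theta_u^\top D\le(\tilde\beta+B)\|D\|_{\tilde M^{-1}}+\tilde\beta\big(c(\pi^*)-c(\hat\pi)\big).$$
By the triangle inequality,
$$c(\pi^*)-c(\hat\pi)\le\|D\|_{\tilde M^{-1}}\le c(\pi^*)+c(\hat\pi).$$
The left inequality and $\|D\|\le2$ give (3). The right inequality gives (4). ∎

### A.5 Proof of Theorem 2

*Estimation.* The queries depend only on the Gramians, so they are fixed once we condition on the offline data. For each $n\le N$, apply Lemma 1 to the first $n$ active samples, with failure probability $\delta/(4UN)$. These bounds and Lemma 3 hold together with probability at least $1-\delta$.

The matrix $\tilde M^n$ dominates both $\tilde M$ and the Gramian of those active samples. So the score $g^n$ of the augmented data at $\theta_u$ satisfies
$$2\|g^n\|_{(\tilde M^n)^{-1}}\le s(N_{\mathcal V})+\kappa B/2+\mathring s .$$
Thus Lemma 2 applies in every round with $\beta(s)=R$. By (2), the proviso holds if $R<2\sqrt{\lambda_{\min}(\tilde M)}$.

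Define
$$e(\theta)=\sup_{z\in\mathcal Z}|z^\top(\theta-\theta_u)|,\qquad \omega_n=\sup_{z\in\mathcal Z}\|z\|_{(\tilde M^n)^{-1}},\qquad \bar\omega_n=\min\{1,\omega_n\}.$$
Take $\tau=\min\{1,4/e(\tilde\theta^n)\}$ in Lemma 2. Cauchy–Schwarz and $R\ge4$ then give
$$\min\{e(\tilde\theta^n),4\}\le R\,\bar\omega_n. \tag{8}$$

*Design.* The sequence $\omega_n$ is nonincreasing, and round $j+1$ multiplies the determinant of the Gramian by $1+\omega_j^2$. Using $2^t\le1+t$ on $[0,1]$, and AM–GM with $\tilde M^0\succeq\rho I$, we get
$$2^{n\bar\omega_n^2}\le\prod_{j=0}^{n-1}(1+\omega_j^2)=\frac{\det\tilde M^n}{\det\tilde M^0}\le\Big(1+\frac{4n}{\rho d}\Big)^d\le2^{d\ell}.$$
So $\bar\omega_n^2\le d\ell/n$. Also $\bar\omega_N^2\le4/\Lambda$. With $T=d\Lambda+N$, these two bounds give $\bar\omega_N^2\le5d\ell/T$.

*Policy.* For each context $x$, the vector $z=\phi(x,\pi^*(x))-\phi(x,\pi_\theta(x))$ has $\theta^\top z\le0$, so $\theta_u^\top z\le e(\theta)$. Hence $\mathrm{SubOpt}(\pi_\theta)\le\min\{e(\theta),2\}$, and (8) proves (5) for $\tilde\theta^N$.

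Under the proviso, $e(\tilde\theta^n)\le4$ for all $n$. Convexity of $e$ and (8) then give
$$e(\bar\theta)\le R\,\bar\omega_N+\frac RT\sum_{n=1}^N\sqrt{\frac{d\ell}n}\le(\sqrt5+2)\,R\sqrt{\frac{d\ell}T}.$$
This proves (5) for $\bar\theta$. ∎
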